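\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\XX}{\mathbb X}
\newcommand{\GG}{\mathbb G}
\newcommand{\MM}{\mathbb M}
\newcommand{\WW}{\mathbb W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
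\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\nus}{\boldsymbol\nu^*}
\newcommand{\nut}{\widetilde{\boldsymbol\nu}^*_n}
\newcommand{\muq}{\boldsymbol\mu_q}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\cst}{\mathrm{cst}\,}
\newcommand{\fidi}{\stackrel{\mathrm{fi.di.}}{\longrightarrow}}
\newcommand{\cd}{\stackrel{\mathrm d}{\longrightarrow}}

\begin{document}
\title{Limit theorems for unbounded cluster functionals\\ with arbitrary block size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blocks statistic adds up the values of a cluster functional over disjoint blocks of a stationary, regularly varying time series. If the functional grows like a power of the cluster length, then the limiting behaviour depends on the block size. Chen and Kulik (2023) obtained a central limit theorem for small blocks. For moderate blocks they obtained another one, restricted to powers of the cluster length and to an additional mixing rate.

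We prove one limit theorem for all block sizes of the Peak-over-Threshold framework and for general functionals, under the mixing condition that is used for bounded functionals. The limit has two independent components. One is the Gaussian process of Drees and Rootz\'en. The other is Gaussian or compound Poisson, and is produced by blocks that contain several clusters. A condition on the distribution of the cluster length in a single block is necessary and sufficient for this convergence. As a consequence, we find the exact ranges of block sizes for consistency and for the classical central limit theorem. Both are strictly larger than the known ones.
\end{abstract}

\tableofcontents

\section{Introduction}
Large values of a dependent time series tend to arrive in clusters. Their features are summarized by cluster indices, such as the extremal index or the moments of the cluster length, and these are usually estimated from blocks of observations. A general asymptotic theory of such estimators is due to Drees and Rootz\'en \cite{DR}; its version for regularly varying time series is in \cite[Chapter 10]{KS}.

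Let $\bX=\{\bX_j,j\in\mathbb Z\}$ be stationary, regularly varying and $\R^d$-valued. Choose a threshold $u_n$ and a block size $r_n$, and write $w_n=\pr(|\bX_0|>u_n)$. We work in the Peak-over-Threshold (PoT) framework, $r_nw_n\to0$. The sample is cut into $m_n=[n/r_n]$ scaled blocks
\[
\XX_j=u_n^{-1}(\bX_{(j-1)r_n+1},\dots,\bX_{jr_n}),\qquad j=1,\dots,m_n .
\]
For a cluster functional $H$, the blocks statistic, the empirical cluster measure and the empirical cluster process are
\[
S_n(H)=\sum_{j=1}^{m_n}H(\XX_j),\qquad
\nut(H)=\frac{S_n(H)}{nw_n},\qquad
\widetilde\GG_n(H)=\frac{S_n(H)-\E[S_n(H)]}{\sqrt{nw_n}} .
\]
If $H$ is bounded, then under mixing and anticlustering conditions $\nut(H)$ converges to the cluster index $\nus(H)$, and $\widetilde\GG_n$ converges to a centered Gaussian process $\GG$ with covariance $\nus(HH')$.

\paragraph{Unbounded cluster functionals.}
The starting point of this paper is the work of Chen and Kulik \cite{CK}. They consider functionals bounded by a multiple of $\cL^\gamma$, where $\cL$ is the cluster length, and separate three scenarios.
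\begin{itemize}
\item \emph{Small blocks}, $r_n^{2\gamma+1}w_n\to0$. The process $\widetilde\GG_n$ converges to $\GG$ under a summability condition with exponent larger than $2\gamma$ \cite[Theorem 4.1.1]{CK}.
\item \emph{Moderate blocks}, $r_n^{\gamma+1}w_n\to0$ and $r_n^{2\gamma+1}w_n\to\infty$. There is a central limit theorem at another rate. It is given for $H=\cL^\gamma$ only, for $nr_nw_n^2\to\infty$, and under finite-range dependence or an additional mixing rate \cite[Theorem 4.1.3]{CK}.
\item \emph{Large blocks}, $r_n^{\gamma+1}w_n\to\infty$. The asymptotic mean is computed for $H=\cL^\gamma$, but no limit law is given.
\end{itemize}
Outside the first scenario, the restrictions on the functional and on the dependence are named as limitations in \cite[Section 1.2]{CK}. The companion paper \cite{CK2} treats large blocks under finite-range dependence. Unbounded functionals are also allowed in \cite{BW}, under a $(2+\delta)$-moment bound at the rate of a single cluster, which is a condition of the small blocks type. We are not aware of earlier limit laws for the remaining block sizes.

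\paragraph{Blocks with several clusters.}
A block has a long cluster length if it happens to contain two distant clusters. We show that, asymptotically, these clusters are independent and uniformly located (Proposition \ref{prop:several}). This yields a two-term expansion of $\E[H(\XX_1)]$ for general functionals and all block sizes (Corollary \ref{cor:moments}). We treat any number $q\ge2$ of clusters, so that functionals which become large only in the presence of three or more clusters are covered too. The setting of \cite{CK} is $q=2$, and we keep to it in this introduction.

\paragraph{Weak convergence of the empirical cluster process.}
The limit law is determined by two sequences,
\[
\kappa_n=r_n^{2\gamma+1}w_n,\qquad \lambda_n=nr_nw_n^2 .
\]
The first compares the variance due to blocks with two clusters with the variance due to blocks with one cluster. The second is the order of the number of blocks with two clusters. Our main result, Theorem \ref{thm:main}, gives the limit of the normalized statistic for all limits $\kappa,\lambda\in[0,\infty]$ of these sequences. It is a combination of $\GG$ and of an independent process, which is Gaussian if $\lambda=\infty$, compound Poisson if $0<\lambda<\infty$, and absent if $\lambda=0$. Beyond the assumptions of the bounded case, we require only that intermediate cluster lengths be negligible, and we prove that this requirement is necessary. If $\lambda=\infty$, asymptotic normality holds even without it, possibly at a different rate (Theorem \ref{thm:normal}). Theorem \ref{thm:uniform} gives functional convergence.

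\paragraph{Statistical consequences.}
Assume an anticlustering condition which, in standard models, does not restrict the block size. Corollary \ref{cor:sharp} then shows that $\nut$ is consistent if and only if
\[
\min\{r_n^{\gamma+1}w_n,\ nr_nw_n^2\}\to0 .
\]
It also shows that $\widetilde\GG_n$ converges to $\GG$ if
\[
\min\{r_n^{2\gamma+1}w_n,\ nr_n^{2\gamma+2}w_n^3\}\to0 ,
\]
and that under a mixing rate this is necessary. In particular, inconsistency for large blocks and divergence of $\widetilde\GG_n$ for moderate blocks, which are inferred in \cite{CK} from moments, need not occur. The moments may be driven by blocks that are unlikely to appear in the sample.

\paragraph{Related ideas.}
Product measures that describe several large jumps are familiar from hidden regular variation; see \cite{LRR} for i.i.d.\ sequences and L\'evy processes, and \cite{DTW,BaW} for point processes. Poisson and normal limits for sums over close pairs of independent points go back to \cite{SB,JJ}, and the role of $\lambda_n$ is analogous. We use the big block and small block method as in \cite{DR}, the first jump decomposition as in \cite{KS,CK}, and the accompanying laws of \cite{GK}. The additional step is a bound on the effect of block boundaries (Lemma \ref{lem:boundary}). It needs no moment assumption, which is what makes the proof of necessity possible.

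\subsection{Structure of the paper}
Section \ref{sec:prel} introduces the functionals and the assumptions. Section \ref{sec:block} states the results on a single block, and Section \ref{sec:weak} states the limit theorems. The corresponding proofs are in Sections \ref{sec:proofs1} and \ref{sec:proofs2}. Examples of time series are collected in Section \ref{sec:comments}.

\subsection{What is missing?}
The threshold is deterministic, and we do not study the bias. Functionals are shift-invariant and vanish on blocks without exceedances. The second component of the limit is identified for functionals that have a profile in the sense of Definition \ref{def:profile}. Finally, we do not identify the limit when $\lambda<\infty$ and the intermediate lengths are not negligible, although Proposition \ref{prop:indep} is still available in that case.

\section{Preliminaries}\label{sec:prel}
The conditions \ref{eq:R}, \ref{eq:AC} and \ref{eq:beta} below are assumed in all statements. They pass to subsequences, and we apply our results along subsequences without further comment. A number $\gamma>0$ and an integer $q\ge2$ are fixed.

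\subsection{Notation}
The threshold and the block size satisfy
\begin{equation}\label{eq:R}
u_n\to\infty,\quad r_n\to\infty,\quad nw_n\to\infty,\quad r_nw_n\to0.\tag*{$\mathcal R(r_n,u_n)$}
\end{equation}
We take $n=m_nr_n$; otherwise $n$ is to be replaced by $m_nr_n\sim n$ in the formulas. Put
\[
p_n=r_nw_n,\quad k_n=nw_n,\quad \lambda_n=m_np_n^q,\quad
\rho_n=r_n^{\gamma}p_n^{q-1},\quad \kappa_n=r_n^{2\gamma}p_n^{q-1}.
\]
Then $k_n=m_np_n$, $r_n^\gamma\lambda_n=k_n\rho_n$ and $r_n^{2\gamma}\lambda_n=k_n\kappa_n$.

Let $\ell_0$ be the separable Banach space of sequences $\bx\in(\R^d)^{\mathbb Z}$ that vanish at infinity, with the norm $\bx^*=\sup_j|\bx_j|$. The restriction of $\bx$ to an integer interval $J=[i,j]$ is denoted by $\bx_J$ or $\bx_{i,j}$, and is viewed as an element of $\ell_0$ by adding zeros. The shift is $(B^t\bx)_j=\bx_{j-t}$. We write $\E[\xi;A]$ for $\E[\xi\mathbf 1_A]$, and $\mathrm{cst}$ for a positive constant that does not depend on $n$.

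\subsection{Tail process and cluster measure}
Regular variation means that, as $x\to\infty$, the finite-dimensional laws of $x^{-1}\bX$ given $|\bX_0|>x$ converge to those of a tail process $\bY$. The variable $|\bY_0|$ is Pareto with index $\alpha>0$ and is independent of $\bY/|\bY_0|$; see \cite{BS}. In particular, $\pr(|\bY_j|=1)=0$ for all $j$. We assume the basic anticlustering condition: for all $s,t>0$,
\begin{equation}\label{eq:AC}
\lim_{L\to\infty}\limsup_{n\to\infty}\pr\Big(\max_{L\le|j|\le r_n}|\bX_j|>u_ns\ \Big|\ |\bX_0|>u_nt\Big)=0.\tag*{$\mathcal{AC}(r_n,u_n)$}
\end{equation}

\begin{proposition}[{\cite[Proposition 4.2]{BS}, \cite[Theorem 6.1.4]{KS}}]\label{prop:known}
We have $\bY\in\ell_0$ almost surely and $\vartheta:=\pr(\bY^*_{-\infty,-1}\le1)>0$. The law of $u_n^{-1}\bX_{-r_n,r_n}$ given $|\bX_0|>u_n$ converges weakly in $\ell_0$ to the law of $\bY$.
\end{proposition}

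By \ref{eq:AC}, the same convergence holds for $u_n^{-1}\bX_{-i_n,j_n}$ whenever $i_n,j_n\le r_n$ tend to infinity. Let $\bZ$ have the law of $\bY$ given $\bY^*_{-\infty,-1}\le1$. For a shift-invariant $H$ that vanishes on $\{\bx^*\le1\}$, the cluster index is $\nus(H)=\vartheta\E[H(\bZ)]$.

\subsection{Classes of unbounded functions}
An exceedance time of $\bx\in\ell_0$ is an index $j$ with $|\bx_j|>1$. If $\bx^*>1$, let $T_{\min}(\bx)$ and $T_{\max}(\bx)$ be the smallest and the largest one. The cluster length is $\cL=T_{\max}-T_{\min}+1$. More generally, define the \emph{length of order $q$} by
\[
\cD_q(\bx)=1+\max\Big\{\min_{1\le i<q}(t_{i+1}-t_i):\ t_1\le\dots\le t_q\text{ are exceedance times of }\bx\Big\}.
\]
Set $\cL(\bx)=\cD_q(\bx)=0$ if $\bx^*\le1$. Then $\cD_2=\cL$ and $\cD_q\le\cL$. The value $\cD_q(\bx)$ is large exactly when $\bx$ has $q$ mutually distant exceedances, and it does not decrease when exceedances are added. For the $j$th block we write
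\[
\Lambda_j=\cD_q(\XX_j)\le r_n .
\]

\begin{definition}
The class $\cH_q(\gamma)$ consists of the measurable, shift-invariant $H:\ell_0\to\R$ such that
\begin{itemize}
\item[(i)] $H$ is almost surely continuous at $\bZ$;
\item[(ii)] $H(\bx)=H(\bx_{T_{\min}(\bx),T_{\max}(\bx)})$ whenever $\bx^*>1$;
\item[(iii)] $|H|\le C_H\cD_q^\gamma$ for a constant $C_H$.
\end{itemize}
\end{definition}
This is a linear space, and $\cH_2(\gamma)$ contains the class $\cH(\gamma)$ of \cite{CK}. The functional $\cD_q$ is constant near any sequence that has no coordinate of norm one. Hence $\cD_q^\gamma\in\cH_q(\gamma)$.

\subsection{Anticlustering conditions}
The condition $\mathcal S^{(\gamma)}$ of \cite{CK} requires that, for all $s,t>0$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1{w_n}\sum_{i=L}^{r_n}i^\gamma\,\pr(|\bX_0|>u_ns,|\bX_i|>u_nt)=0 .
\]
It implies \ref{eq:AC}. Even for independent observations it forces $r_n^{\gamma+1}w_n\to0$. In the following variant, the contribution of chance coincidences is subtracted. It is not assumed in the main theorem, but it is a convenient sufficient condition.

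\begin{definition}
Condition $\cC_q^{(\gamma)}$ holds if there is $K\ge0$ such that
\[
e_n^{(\gamma)}(L):=\frac1{p_n}\sum_{L<i\le r_n}i^\gamma\Big(\pr(\Lambda_1=i)-K\frac{p_n^q}{r_n}\Big)_+
\]
satisfies $\lim_{L\to\infty}\limsup_{n\to\infty}e_n^{(\gamma)}(L)=0$.
\end{definition}
For $q=2$ we have
\begin{equation}\label{eq:pairs}
\pr(\Lambda_1=i+1)\le r_n\pr(|\bX_0|>u_n,|\bX_i|>u_n),\qquad i\ge1 ,
\end{equation}
so $\mathcal S^{(\gamma)}$ implies $\cC_2^{(\gamma)}$ with $K=0$. In Example \ref{ex:models} the new condition is verified for all block sizes.

\subsection{Dependence assumptions}
Let $\beta_j$ be the $\beta$-mixing coefficient between $\sigma(\bX_i,i\le0)$ and $\sigma(\bX_i,i\ge j)$. As in \cite{DR,KS,CK}, there are integers $\ell_n\to\infty$ with
\begin{equation}\label{eq:beta}
\ell_n/r_n\to0,\qquad m_n\beta_{\ell_n}\to0.\tag*{$\beta(r_n,\ell_n)$}
\end{equation}
Call integer intervals \emph{separated} if their mutual distances are at least $\ell_n$. For separated $J_1,\dots,J_v$, induction on $v$ gives the standard total variation bound
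\begin{equation}\label{eq:tv}
d_{\rm TV}\Big(\mathrm{Law}(\bX_{J_1},\dots,\bX_{J_v}),\ \bigotimes_{i=1}^v\mathrm{Law}(\bX_{J_i})\Big)\le(v-1)\beta_{\ell_n}.
\end{equation}
In particular, the blocks with odd numbers are asymptotically independent in total variation, and so are those with even numbers. Some statements use the rate
\begin{equation}\label{eq:betaq}
\beta_{\ell_n}=o(p_n^q).
\end{equation}
Since $\beta_{\ell_n}/p_n^q=m_n\beta_{\ell_n}/\lambda_n$, \emph{this rate is automatic if $\liminf\lambda_n>0$}. For this reason it does not appear in the main theorem.

\section{Convergence of unbounded cluster functionals}\label{sec:block}
This section concerns one block. We first describe a block with a large value of $\Lambda_1$, and then deduce the behaviour of moments.

\subsection{Blocks with several clusters}
Let $\mathbb S_q=\{s\in\R^q:0<s_1<\dots<s_q<1\}$ and $\Delta(s)=\min_{i<q}(s_{i+1}-s_i)$. On $\mathbb S_q\times\ell_0^q$ define the finite measure
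\[
\muq(\dd s,\dd\bz)=\vartheta^q\,\dd s\prod_{i=1}^q\pr(\bZ\in\dd\bz^{(i)}).
\]
Here $s_i$ is the relative position of the $i$th cluster in the block and $\bz^{(i)}$ is its shape. The substitution $s_i\mapsto s_i-(i-1)x$ shows that, for $x,y>0$,
\begin{equation}\label{eq:Delta}
\muq(\Delta>x)=\frac{\vartheta^q}{q!}\big(1-(q-1)x\big)_+^q,\qquad
\muq(\Delta^y)=\frac{\vartheta^q(q-1)^{-y}}{(y+1)\cdots(y+q)} .
\end{equation}

\begin{definition}\label{def:profile}
A functional $H\in\cH_q(\gamma)$ has the \emph{profile} $h$ if $h$ is measurable and the following holds for $\muq$-almost every $(s,\bz)$. Whenever $y_n\to\infty$, $t_{n,i}\in\mathbb Z$ and $\bx^{(n)}\in\ell_0$ satisfy
\begin{equation}\label{eq:config}
\frac{t_{n,i}}{y_n}\to s_i\quad(1\le i\le q),\qquad
\Big(\bx^{(n)}-\sum_{i=1}^qB^{t_{n,i}}\bz^{(i)}\Big)^*\to0,
\end{equation}
we have $y_n^{-\gamma}H(\bx^{(n)})\to h(s,\bz)$.
\end{definition}

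\begin{example}\label{ex:profiles}
For almost every $\bz$, each $\bz^{(i)}$ has a finite, nonempty set of exceedance times, and the norms of its coordinates are bounded away from one. Under \eqref{eq:config} and for large $n$, the exceedance times of $\bx^{(n)}$ are therefore those of the $\bz^{(i)}$, translated by $t_{n,i}$. Any $q$ of them either come from $q$ different clusters or include two from the same cluster. Thus $\cD_q(\bx^{(n)})=\min_i(t_{n,i+1}-t_{n,i})+O(1)$, and $\cD_q^\gamma$ has the profile $\Delta^\gamma$. It follows that every profile satisfies $|h|\le C_H$ almost everywhere.

For $q=2$ we get in the same way the following profiles.
\begin{itemize}
\item If $\mathcal E$ counts the exceedances, then $\cL^\gamma\ind{\mathcal E=j}$ has the profile $\Delta^\gamma\ind{\mathcal E(\bz^{(1)})+\mathcal E(\bz^{(2)})=j}$.
\item If $\gamma=1$ and $\phi$ is bounded and continuous, then $\sum_{j=T_{\min}}^{T_{\max}}\phi(\bx_j)$ has the profile $\phi(\boldsymbol0)\Delta$.
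\item If $\gamma\ge1$, then the sum of the $\gamma$th powers of the gaps between consecutive exceedances has the profile $\Delta^\gamma$. For $\gamma=2$ this functional arises in \cite[Example 2.3.3]{CK2}.
\end{itemize}
\end{example}

\begin{proposition}\label{prop:several}
Let $\epsilon>0$.
\begin{itemize}
\item[\rm(i)] We have $\pr(\Lambda_1>\epsilon r_n)=O(p_n^q+\beta_{\ell_n})$.
\item[\rm(ii)] Assume \eqref{eq:betaq}. If $H\in\cH_q(\gamma)$ has the profile $h$ and $g:\R\to\mathbb C$ is continuous, then
\[
\lim_{n\to\infty}\frac1{p_n^q}\E\big[g(r_n^{-\gamma}H(\XX_1));\Lambda_1>\epsilon r_n\big]=\muq\big(g(h)\ind{\Delta>\epsilon}\big).
\]
\end{itemize}
\end{proposition}
In particular, \eqref{eq:betaq} implies
\begin{equation}\label{eq:lower}
\pr(\Lambda_1>r_n/q)\sim\pi_qp_n^q,\qquad \pi_q:=\frac{\vartheta^q}{q^q\,q!}>0 .
\end{equation}

\subsection{Moments - all block sizes}
\begin{corollary}\label{cor:moments}
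Assume $\cC_q^{(\gamma)}$ and \eqref{eq:betaq}. If $H\in\cH_q(\gamma)$ has the profile $h$, then
\[
\E[H(\XX_1)]=p_n\nus(H)+r_n^\gamma p_n^q\,\muq(h)+o\big(p_n+r_n^\gamma p_n^q\big).
\]
\end{corollary}
For $q=2$, the first term is the small blocks limit of \cite[Corollary 3.3.4]{CK}. The second term was found for $H=\cL^\gamma$ and large blocks in \cite[Lemma 3.3.5]{CK}, where the case of a general $H$ was left open.

\section{Weak convergence of the empirical cluster process}\label{sec:weak}
\subsection{The limit theorem - all block sizes}\label{sec:main}
Suppose that $\lambda_n\to\lambda\in[0,\infty]$ and $\kappa_n\to\kappa\in[0,\infty]$. This can always be achieved by passing to a subsequence. Define the truncated mean
\[
b_n^0(H)=m_n\E\big[H(\XX_1);\Lambda_1^\gamma\le\sqrt{k_n}\big].
\]
The scaling and the centering are
\[
\begin{array}{lll}
a_n^2=k_n(1+\kappa_n),&\quad b_n(H)=\E[S_n(H)],&\quad\text{if }\lambda>0,\\[3pt]
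a_n^2=k_n,&\quad b_n(H)=b_n^0(H),&\quad\text{if }\lambda=0 .
\end{array}
\]
Put
\[
\WW_n(H)=\frac{S_n(H)-b_n(H)}{a_n},\qquad c=\lim_{n\to\infty}\frac{k_n}{a_n^2}\in[0,1].
\]
Thus $c=1$ exactly when $\lambda=0$ or $\kappa=0$. In that case let $\cF=\cH_q(\gamma)$. If $c<1$, let $\cF$ consist of the elements of $\cH_q(\gamma)$ that have a profile.

For $0<\lambda<\infty$, let $\Pi_\lambda$ be a Poisson random measure with mean measure $\lambda\muq$, and set
\[
\MM_\lambda(h)=\lambda^{-1/2}\{\Pi_\lambda(h)-\lambda\muq(h)\}.
\]
Let $\MM_\infty$ be the centered Gaussian process with covariance $\muq(hh')$. Take $\MM_\lambda$ independent of $\GG$ and define
\[
\WW(H)=\sqrt c\;\GG(H)+\sqrt{1-c}\;\MM_\lambda(h),\qquad H\in\cF .
\]
A term with coefficient zero is omitted. We say that $\WW$ is \emph{well defined} if $c=0$ or $\nus(\cD_q^{2\gamma})<\infty$.

\begin{theorem}\label{thm:main}
Let $\bX$ be stationary and regularly varying. Assume \ref{eq:R}, \ref{eq:AC} and \ref{eq:beta}, and let $\lambda,\kappa\in[0,\infty]$ be arbitrary. The following statements are equivalent.
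\begin{itemize}
\item[\rm(a)] Intermediate lengths are negligible:
\begin{equation}\label{eq:I}
\lim_{L\to\infty}\limsup_{n\to\infty}\ m_n\E\Big[1\wedge\frac{\Lambda_1^{2\gamma}}{a_n^2};\ L<\Lambda_1\le\frac{r_n}L\Big]=0 .
\end{equation}
\item[\rm(b)] The process $\WW$ is well defined, and $\WW_n\fidi\WW$ on $\cF$.
\item[\rm(c)] The process $\WW$ is well defined, and $(S_n(\cD_q^\gamma)-b_n')/a_n\cd\WW(\cD_q^\gamma)$ for some constants $b_n'$.
\end{itemize}
\end{theorem}

Up to a constant factor, the limits are as follows.
\[
\begin{array}{c|ccc}
&\lambda=0&0<\lambda<\infty&\lambda=\infty\\\hline
\kappa=0&\GG(H)&\GG(H)&\GG(H)\\
0<\kappa<\infty&\GG(H)&\GG(H)+\sqrt\kappa\,\MM_\lambda(h)&\GG(H)+\sqrt\kappa\,\MM_\infty(h)\\
\kappa=\infty&\GG(H)&\MM_\lambda(h)&\MM_\infty(h)
\end{array}
\]
For instance, let $q=2$, $\kappa=\infty$ and $0<\lambda<\infty$. Then
\[
\frac{S_n(\cL^\gamma)-\E[S_n(\cL^\gamma)]}{r_n^\gamma}\cd\sum_{i=1}^NU_i^\gamma-\frac{\lambda\vartheta^2}{(\gamma+1)(\gamma+2)},
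\]
where $N$ is Poisson with mean $\lambda\vartheta^2/2$, the $U_i$ have density $2(1-x)$ on $(0,1)$, and all these variables are independent.

\begin{lemma}\label{lem:sufficient}
Each of the following implies \eqref{eq:I}:
\begin{itemize}
\item[\rm(i)] condition $\cC_q^{(2\gamma)}$;
\item[\rm(ii)] $q=2$, $\lambda>0$ and $\sum_{j=1}^{r_n}j^{2\gamma}\beta_j=o(r_n^{2\gamma+1}w_n^2)$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem:compare}
The central limit theorem in \cite[Theorem 4.1.3]{CK} belongs to the case $q=2$, $\kappa=\lambda=\infty$, $H=\cL^\gamma$. Indeed, $a_n^2\sim nr_n^{2\gamma+1}w_n^2$, and by \eqref{eq:Delta} the limiting variance is $\vartheta^2/\{(2\gamma+1)(2\gamma+2)\}$. The assumptions $\mathcal S^{(\gamma)}$ and $r_n^{2\gamma+1}/n\to0$ made there are not needed. The mixing rate is stated there with exponent $(2+\delta)\gamma$, but the computation of the variance uses it with exponent $2\gamma$, which is Lemma \ref{lem:sufficient}(ii). The distinction matters; see Example \ref{ex:echo}.
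\end{remark}

When $\lambda=\infty$, condition \eqref{eq:I} and the profile serve only to identify the variance. Asymptotic normality needs neither.

\begin{theorem}\label{thm:normal}
Let $\lambda_n\to\infty$ and $s_n^2=m_n\E[\Lambda_1^{2\gamma}]$. For every $H\in\cH_q(\gamma)$ and $t\in\R$,
\[
\E\Big[\exp\Big(\ii t\,\frac{S_n(H)-\E[S_n(H)]}{s_n}\Big)\Big]-\exp\Big(-\frac{t^2}2\,\frac{\E[H^2(\XX_1)]}{\E[\Lambda_1^{2\gamma}]}\Big)\to0 .
\]
In particular, $(S_n(\cD_q^\gamma)-\E[S_n(\cD_q^\gamma)])/s_n$ is asymptotically standard normal.
\end{theorem}

\subsection{Sharp conditions on the block size}
In the next result the sequences $\lambda_n$ and $\kappa_n$ need not converge.

\begin{corollary}\label{cor:sharp}
\begin{itemize}
\item[\rm(i)] Assume $\cC_q^{(\gamma)}$. Then $\nut(H)\to\nus(H)$ in probability for all $H\in\cH_q(\gamma)$ if and only if $\lambda_n\wedge\rho_n\to0$.
\item[\rm(ii)] Assume $\cC_q^{(2\gamma)}$. If $\lambda_n\wedge\kappa_n\to0$, then $(S_n-b_n^0)/\sqrt{k_n}\fidi\GG$ on $\cH_q(\gamma)$. Otherwise there are no constants $b_n'$ such that $(S_n(\cD_q^\gamma)-b_n')/\sqrt{k_n}\cd\GG(\cD_q^\gamma)$.
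\item[\rm(iii)] Assume $\cC_q^{(2\gamma)}$. If $\kappa_n(1\wedge\lambda_n)\to0$, then $\widetilde\GG_n\fidi\GG$ on $\cH_q(\gamma)$. Under \eqref{eq:betaq} the converse is also true.
\item[\rm(iv)] If $\cC_q^{(2\gamma)}$ holds with $K=0$, then $\nut$ is consistent and $\widetilde\GG_n\fidi\GG$ on $\cH_q(\gamma)$.
\end{itemize}
\end{corollary}
By \eqref{eq:pairs}, part (iv) contains \cite[Theorem 4.1.1]{CK}, with $\mathcal S^{(2\gamma)}$ in place of $\mathcal S^{((2+\delta)\gamma)}$.

\begin{example}
Let $\bX$ have a finite range of dependence. Take $q=2$, $r_n\sim n^a$ and $w_n\sim n^{-b}$ with $0<a<b<1$. Then $\kappa_n\sim n^{(2\gamma+1)a-b}$ and $\lambda_n\sim n^{1+a-2b}$. The two critical lines cross at $a=1/(4\gamma+1)$, $b=(2\gamma+1)/(4\gamma+1)$, so all nine cases in the table occur.

Now let $\gamma=1$ and $b=0.9$. Blocks are small for $a<0.3$ and large for $a>0.45$. However, $\widetilde\GG_n$ converges to $\GG$ exactly for $a<0.425$, and $\nut$ is consistent exactly for $a<0.8$.
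\end{example}

\subsection{Functional convergence}
We return to the setting of Section \ref{sec:main}. Equip $\cF$ with the seminorm given by $\|H\|^2=\mathrm{Var}(\WW(H))=c\,\nus(H^2)+(1-c)\muq(h^2)$. The next theorem covers all Gaussian entries of the table.

\begin{theorem}\label{thm:uniform}
Assume \eqref{eq:I}, and let $c=1$ or $\lambda=\infty$. Let $\cG\subset\cF$ be a countable VC-subgraph class with $|H|\le\cD_q^\gamma$ for all $H\in\cG$. Suppose that, for every $\epsilon>0$, the class $\cG$ is covered by finitely many brackets $[H^-,H^+]$ with $H^\pm\in\cF$ and $\|H^+-H^-\|\le\epsilon$. Then $\WW_n$ converges weakly in $\ell^\infty(\cG)$ to a tight version of $\WW$.
\end{theorem}

\section{Proofs I - unbounded cluster functionals}\label{sec:proofs1}
From now on we drop the index $n$ from $r_n,u_n,w_n,p_n,k_n,m_n,\ell_n$, and write $\beta=\beta_{\ell_n}$ and $\Lambda=\Lambda_1$. An integer interval $J$ is \emph{hit} if $\bX_J^*>u$. This event has probability at most $|J|w$.

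\subsection{Consequences of the anticlustering conditions}
The first lemma is a version of \cite[Lemma 3.2.1]{CK}.

\begin{lemma}\label{lem:one}
Let $r'\le r$ with $r'\to\infty$. Then $\pr(\bX^*_{1,r'}>u)\sim\vartheta r'w$. Given this event, let $\tau$ be the first $j\in[1,r']$ with $|\bX_j|>u$. The conditional law of $(\tau/r',B^{-\tau}(u^{-1}\bX_{1,r'}))$ converges weakly on $[0,1]\times\ell_0$ to that of $(U,\bZ)$, where $U$ is uniform and independent of $\bZ$.
\end{lemma}

\begin{proof}
Let $\Phi$ be bounded and continuous. Split according to the value of $\tau$ and use stationarity. With $j=\lceil r's\rceil$ we get
\begin{multline*}
\frac1{r'w}\E\big[\Phi(\tau/r',B^{-\tau}(u^{-1}\bX_{1,r'}));\bX^*_{1,r'}>u\big]\\
=\int_0^1\E\big[\Phi(j/r',u^{-1}\bX_{1-j,r'-j})\ind{\bX^*_{1-j,-1}\le u}\ \big|\ |\bX_0|>u\big]\,\dd s .
\end{multline*}
The map $\bx\mapsto\ind{\bx^*_{-\infty,-1}\le1}$ is almost surely continuous at $\bY$. By Proposition \ref{prop:known}, the integrand tends to $\vartheta\E[\Phi(s,\bZ)]$ for each $s\in(0,1)$. Bounded convergence finishes the proof.
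\end{proof}

Consequently, for $H\in\cH_q(\gamma)$, fixed $L$ and $j=1,2$,
\begin{equation}\label{eq:short}
p^{-1}\E[H^j(\XX_1);\Lambda\le L]\to\nus(H^j\ind{\cD_q\le L}).
\end{equation}
Next, let $0\le\phi(i)\le i^\gamma$ and $L<R\le r$. The definition of $e_n^{(\gamma)}$ gives
\begin{equation}\label{eq:middle}
\E[\phi(\Lambda);L<\Lambda\le R]\le p\,e_n^{(\gamma)}(L)+Kp^q\,\frac Rr\,\max_{i\le R}\phi(i).
\end{equation}
Take $\phi(i)=i^\gamma$ and $R$ fixed. By \eqref{eq:short}, $\nus(\cD_q^\gamma\ind{L<\cD_q\le R})\le\limsup_ne_n^{(\gamma)}(L)$. Hence $\cC_q^{(\gamma)}$ implies $\nus(\cD_q^\gamma)<\infty$.

\subsection{Proofs for blocks with several clusters}
\begin{proof}[Proof of Proposition \ref{prop:several}]
Fix an integer $M\ge3/\epsilon$ and cut the block into the intervals
\[
Q_v=\big(\lfloor(v-1)r/M\rfloor,\lfloor vr/M\rfloor\big],\qquad v=1,\dots,M.
\]
Let $n$ be so large that $|Q_v|\ge2\ell$ for all $v$ and $\epsilon r-1>2r/M$. Let $\mathcal V$ be the set of $\bv\in\{1,\dots,M\}^q$ with $v_{i+1}-v_i\ge2$ for all $i<q$. Denote by $C_{\bv}$ the event that $Q_{v_1},\dots,Q_{v_q}$ are all hit. If $\Lambda>\epsilon r$, there are $q$ exceedances whose gaps are larger than $2r/M$. Therefore, using \eqref{eq:tv},
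\begin{equation}\label{eq:cover}
\{\Lambda>\epsilon r\}\subset\bigcup_{\bv\in\mathcal V}C_{\bv},\qquad \pr(C_{\bv})\le p^q+q\beta .
\end{equation}
This proves (i). Assume now that $\beta=o(p^q)$.

\emph{Step 1: the ends of the intervals.} Let $Q_v''$ consist of the last $\ell$ points of $Q_v$, and put $Q_v'=Q_v\setminus Q_v''$. The interval $Q_v''$ is separated from every $Q_{v'}$ with $v'\notin\{v,v+1\}$. At most one of $v,v+1$ is a coordinate of $\bv\in\mathcal V$. Hence, by \eqref{eq:tv} and regular variation, for each $\eta>0$,
\begin{equation}\label{eq:ends}
\pr\big(C_{\bv}\cap\{\bX^*_{Q_v''}>\eta u\}\big)\le\ell\,\pr(|\bX_0|>\eta u)\,p^{q-1}+q\beta=o(p^q).
\end{equation}

\emph{Step 2: exactly $q$ intervals are hit.} Let $A_{\bv}\subset C_{\bv}$ be the event that $Q_v'$ is hit for $v\in\{v_1,\dots,v_q\}$ and for no other $v$. These events are disjoint. On $C_{\bv}\setminus A_{\bv}$, either some $Q_v''$ is hit, or at least $q+1$ of the separated intervals $Q_v'$ are hit. The latter event has probability $O(p^{q+1}+\beta)$. Together with \eqref{eq:ends}, this gives $\pr(C_{\bv}\setminus A_{\bv})=o(p^q)$. The variables $\Phi_n=g(r^{-\gamma}H(\XX_1))\ind{\Lambda>\epsilon r}$ are uniformly bounded, so \eqref{eq:cover} yields
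\begin{equation}\label{eq:sumv}
\E[\Phi_n]=\sum_{\bv\in\mathcal V}\E[\Phi_n;A_{\bv}]+o(p^q).
\end{equation}

\emph{Step 3: the conditional law.} The joint law of $\bX_{Q_1'},\dots,\bX_{Q_M'}$ is within $M\beta=o(p^q)$ of the product of its marginals. By Lemma \ref{lem:one},
\[
\pr(A_{\bv})\sim(\vartheta p/M)^q .
\]
It follows that the law of these $M$ pieces given $A_{\bv}$ is within $o(1)$, in total variation, of a product law. In this product the pieces $v_1,\dots,v_q$ are conditioned to be hit and the others are conditioned not to be hit.

On $A_{\bv}$, let $\tau_i$ be the first exceedance time in $Q_{v_i}'$, and put
\[
W_i=B^{-\tau_i}\big(u^{-1}\bX_{Q'_{v_i}}\big),\qquad R_n=u^{-1}\bX_{1,r}-\sum_{i=1}^qB^{\tau_i}W_i .
\]
For the other pieces we have
\[
\pr\big(\bX^*_{Q_v'}>\eta u\mid\bX^*_{Q_v'}\le u\big)\le \frac{r\,\pr(|\bX_0|>\eta u)}{1-p}\to0 .
\]
Together with \eqref{eq:ends}, this shows that $R_n^*\to0$ in probability given $A_{\bv}$. By Lemma \ref{lem:one}, conditionally on $A_{\bv}$,
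\[
\big((\tau_i/r)_{i\le q},(W_i)_{i\le q},R_n\big)\cd\big((U_i)_{i\le q},(\bZ^{(i)})_{i\le q},\boldsymbol0\big).
\]
Here $U_i$ is uniform on $((v_i-1)/M,v_i/M)$, each $\bZ^{(i)}$ is a copy of $\bZ$, and all are independent.

\emph{Step 4: the limit.} By Skorokhod's representation we may take this convergence to be almost sure. Shifts are isometries of $\ell_0$, so the block $\sum_iB^{\tau_i}W_i+R_n$ satisfies \eqref{eq:config} with $y_n=r$ and $t_{n,i}=\tau_i$. Thus $r^{-\gamma}H(\XX_1)\to h(U,(\bZ^{(i)})_{i\le q})$ and, by Example \ref{ex:profiles}, $\Lambda/r\to\Delta(U)$ almost surely. Since $\pr(\Delta(U)=\epsilon)=0$, bounded convergence gives
\[
p^{-q}\E[\Phi_n;A_{\bv}]\to\muq\big(g(h)\ind{\Delta>\epsilon}\ind{\lceil Ms_i\rceil=v_i,\ i\le q}\big).
\]
If $\Delta(s)>\epsilon$, then $(\lceil Ms_i\rceil)_{i\le q}\in\mathcal V$. Summation in \eqref{eq:sumv} proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
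Fix $L$. By \eqref{eq:short}, Proposition \ref{prop:several}(ii) and \eqref{eq:middle}, respectively,
\begin{align*}
\E[H(\XX_1);\Lambda\le L]&=p\{\nus(H\ind{\cD_q\le L})+o(1)\},\\
\E[H(\XX_1);\Lambda>r/L]&=r^\gamma p^q\{\muq(h\ind{\Delta>1/L})+o(1)\},\\
\E[|H(\XX_1)|;L<\Lambda\le r/L]&\le C_H\{p\,e_n^{(\gamma)}(L)+Kr^\gamma p^q/L\}.
\end{align*}
Divide by $p+r^\gamma p^q$, let $n\to\infty$ and then $L\to\infty$. The result follows because $\nus(|H|)<\infty$ and $h$ is bounded.
\end{proof}

\section{Proofs II - the empirical cluster process}\label{sec:proofs2}
For $a>0$ put
\[
f_a(x)=1\wedge\frac{x^{2\gamma}}{a^2},\qquad V_n(a)=m\,\E[f_a(\Lambda)].
\]
The function $f_a$ is nondecreasing on $[0,\infty)$ and satisfies $f_a(yx)\le y^{2\gamma}f_a(x)$ for $y\ge1$.

\subsection{Reduction to independent blocks}
To make the blocks independent, we remove their last $\ell$ observations. This may change $H(\XX_j)$ by an amount of order $r^\gamma$, so it is not enough to know that a change is unlikely. Let $F_j$ be the event that $(jr-\ell,jr]$ is hit.

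\begin{lemma}\label{lem:boundary}
Let $J\ge q$ be an integer. There is a constant $C_J$, depending only on $J$, $q$ and $\gamma$, such that for all $a>0$ and all $n$ with $r\ge5J(q+1)\ell$,
\[
\E[f_a(\Lambda);F_1]\le\frac{4^\gamma q^2}J\,\E[f_a(\Lambda)]+C_J\{f_a(r)(\ell w)^q+\beta\}.
\]
\end{lemma}

\begin{proof}
We cut the block at a stretch without exceedances and move its right part to the left. Write $f=f_a$. For $i=1,\dots,q$ let $g_i=5Ji\ell$, and let $O_i$ be the event that $(g_i,g_i+4J\ell]$ is not hit. These $q$ intervals are separated, so
\begin{equation}\label{eq:nogap}
\pr\Big(\bigcap_{i\le q}O_i^c\Big)\le(4J\ell w)^q+q\beta .
\end{equation}
Fix $i$. Put $I=[1,g_i]$ and
\[
I_s=(g_i+4J\ell-2s\ell,\ r-2s\ell],\qquad s=0,\dots,J-1 .
\]
The intervals $I_s$ have a common length, which is at least $\ell$, and each is separated from $I$. By stationarity and \eqref{eq:tv}, the laws of $(\bX_I,\bX_{I_0})$ and $(\bX_I,\bX_{I_s})$, regarded as pairs of finite vectors, are within $2\beta$ of each other in total variation.

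For such a pair $(y,z)$, let $\bx^{[s]}$ be the sequence equal to $y/u$ on $I$, to $z/u$ on $I_s$, and to zero elsewhere. Define
\[
\phi_s(y,z)=f(\cD_q(\bx^{[s]}))\,\ind{\text{one of the last $\ell$ entries of $z$ has norm above $u$}} .
\]
Points of $I$ and $I_0$ are more than $4J\ell$ apart. Moving $z$ from $I_0$ to $I_s$ shortens these distances by less than $2J\ell$, and does not change distances within $y$ or within $z$. Hence $\cD_q(\bx^{[0]})\le2\cD_q(\bx^{[s]})$, and so $\phi_0\le4^\gamma\phi_s$.

Let $F^{(s)}$ be the event that $(r-(2s+1)\ell,r-2s\ell]$ is hit. On $O_i$ we have $f(\Lambda)\mathbf 1_{F_1}=\phi_0(\bX_I,\bX_{I_0})$. By monotonicity of $\cD_q$, we always have $\phi_s(\bX_I,\bX_{I_s})\le f(\Lambda)\mathbf 1_{F^{(s)}}$. Since $0\le\phi_0\le1$,
\[
\E[f(\Lambda);F_1\cap O_i]\le\E[\phi_0(\bX_I,\bX_{I_s})]+2\beta\le4^\gamma\E[f(\Lambda);F^{(s)}]+2\beta .
\]
Average over $s$ and put $N=\sum_{s<J}\mathbf 1_{F^{(s)}}\le J$. This gives
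\[
\E[f(\Lambda);F_1\cap O_i]\le\frac{4^\gamma q}J\,\E[f(\Lambda)]+4^\gamma f(r)\pr(N\ge q)+2\beta .
\]
The intervals that define the $F^{(s)}$ are separated, so $\pr(N\ge q)\le J^q\{(\ell w)^q+q\beta\}$. Sum over $i$ and use \eqref{eq:nogap}.
\end{proof}

\begin{proposition}\label{prop:indep}
Let $a_n'>0$ be any sequence such that $V_n(a_n')$ is bounded. Then, for all $H\in\cH_q(\gamma)$ and $t\in\R$,
\[
\E\big[e^{\ii tS_n(H)/a_n'}\big]-\exp\Big(m\,\E\big[e^{\ii tH(\XX_1)/a_n'}-1\big]\Big)\to0 .
\]
\end{proposition}

\begin{proof}
Write $f=f_{a_n'}$. First, $f(r)\lambda_n$ is bounded. Otherwise it tends to infinity along a subsequence. There $\lambda_n\to\infty$, so \eqref{eq:betaq} holds, and \eqref{eq:lower} gives the contradiction
\[
V_n(a_n')\ge mf(r/q)\pr(\Lambda>r/q)\ge q^{-2\gamma}(\pi_q+o(1))f(r)\lambda_n\to\infty .
\]
By Lemma \ref{lem:boundary},
\[
m\E[f(\Lambda);F_1]\le4^\gamma q^2J^{-1}V_n(a_n')+C_J\{f(r)\lambda_n(\ell/r)^q+m\beta\}.
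\]
Letting $n\to\infty$ and then $J\to\infty$, we obtain $m\E[f(\Lambda);F_1]\to0$.

Let $\XX_j^-$ be the $j$th block without its last $\ell$ entries, and let $D_j=(H(\XX_j)-H(\XX_j^-))/a_n'$. Outside $F_j$ we have $D_j=0$. Also $\cD_q(\XX_j^-)\le\Lambda_j$. Hence $|D_j|\le2C_H\Lambda_j^\gamma\mathbf 1_{F_j}/a_n'$, and
\[
\varepsilon_n:=m\E[1\wedge D_1^2]\to0 .
\]
Put $\bar D=\E[D_1;|D_1|\le1]$. By truncation and Chebyshev's inequality, a sum of at most $m$ independent copies of $D_1-\bar D$ exceeds $\eta$ in absolute value with probability at most $\varepsilon_n(1+\eta^{-2})$. Thus $\sum_jD_j-m\bar D\to0$ in probability if the blocks are independent. Applying \eqref{eq:tv} to the odd and to the even blocks, we get the same conclusion for the original blocks.

The law of $(\XX_j^-)_{j\le m}$ is within $m\beta\to0$ of the product law. We use the conclusion above first for the original blocks and then for the independent ones:
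\begin{align*}
\E\big[e^{\ii tS_n(H)/a_n'}\big]
&=e^{\ii tm\bar D}\,\E\Big[e^{\ii t\sum_jH(\XX_j^-)/a_n'}\Big]+o(1)\\
&=e^{\ii tm\bar D}\Big(\E\big[e^{\ii tH(\XX_1^-)/a_n'}\big]\Big)^m+o(1)=(1+z_n)^m+o(1),
\end{align*}
where $z_n=\E[e^{\ii tH(\XX_1)/a_n'}-1]$. Since $|1+z_n|\le1$ and $\mathrm{Re}\,z_n\le0$, we have $|(1+z_n)^m-e^{mz_n}|\le m|z_n|^2$. Finally, by the Cauchy--Schwarz inequality,
\[
m|z_n|^2\le\pr(\Lambda>0)\,m\,\E\big|e^{\ii tH(\XX_1)/a_n'}-1\big|^2\le\cst p\,V_n(a_n')\to0 .\qedhere
\]
\end{proof}

\subsection{Proofs of the limit theorems}
Write $\xi_j=\Lambda_j^\gamma/a_n$ and $\xi=\xi_1$. If $\lambda>0$, then $a_n^2=k+r^{2\gamma}\lambda_n$, so
\begin{equation}\label{eq:xi}
\xi^2\le\frac{r^{2\gamma}}{a_n^2}=\frac{1-k/a_n^2}{\lambda_n}.
\end{equation}
If $\lambda=0$, then $\lambda_nf_{a_n}(r)\to0$. Hence, in both cases,
\begin{equation}\label{eq:vn}
\limsup_{n\to\infty}\lambda_nf_{a_n}(r)\le1-c .
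\end{equation}
By Proposition \ref{prop:several}(i), for fixed $L$,
\begin{equation}\label{eq:long}
m\E[1\wedge\xi^2;\Lambda>r/L]=O\big(\lambda_nf_{a_n}(r)+m\beta\big).
\end{equation}
This quantity is always bounded, and it tends to zero if $c=1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
\psi_\lambda(y)=\lambda\big(e^{\ii y/\sqrt\lambda}-1-\ii y/\sqrt\lambda\big)\quad(0<\lambda<\infty),\qquad\psi_\infty(y)=-y^2/2 .
\]
Let $H\in\cF$. If $\WW$ is well defined, then $\E[e^{\ii t\WW(H)}]=e^{\Psi(t)}$, where
\[
\Psi(t)=-\frac{ct^2}2\,\nus(H^2)+\muq\big(\psi_\lambda(t\sqrt{1-c}\,h)\big).
\]
The first term is omitted if $c=0$, and the second if $c=1$.

Let $\chi=1$ if $\lambda>0$, and $\chi=\ind{\xi\le1}$ if $\lambda=0$. Then $b_n(H)=m\E[\chi H(\XX_1)]$. Put
\[
\varphi_n=e^{\ii tH(\XX_1)/a_n}-1-\ii t\chi H(\XX_1)/a_n,\qquad\Psi_n(t)=m\E[\varphi_n].
\]
If $\lambda>0$, then $\xi$ is uniformly bounded by \eqref{eq:xi}. In both cases, therefore,
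\begin{equation}\label{eq:phi}
|\varphi_n|\le\cst(1\wedge\xi^2).
\end{equation}
Proposition \ref{prop:indep} shows that
\begin{equation}\label{eq:cf}
\E\big[e^{\ii t\WW_n(H)}\big]-e^{\Psi_n(t)}\to0\qquad\text{whenever }V_n(a_n)\text{ is bounded}.
\end{equation}

\emph{Step 1: short and long lengths.} This step does not use \eqref{eq:I}. Fix $L$. On $\{\Lambda\le L\}$ we have $|H(\XX_1)|\le C_HL^\gamma$, and $\chi=1$ for large $n$. A Taylor expansion and \eqref{eq:short} give
\[
m\E[\varphi_n;\Lambda\le L]=-\frac{t^2k}{2a_n^2}\,\frac{\E[H^2(\XX_1);\Lambda\le L]}p+O\Big(\frac k{a_n^3}\Big)\to-\frac{ct^2}2\,\nus(H^2\ind{\cD_q\le L}).
\]
If $c=1$, then $m\E[\varphi_n;\Lambda>r/L]\to0$ by \eqref{eq:long} and \eqref{eq:phi}. If $c<1$, then $\lambda>0$, so \eqref{eq:betaq} holds. By the identity in \eqref{eq:xi},
\[
m\varphi_n=p^{-q}g_n\big(r^{-\gamma}H(\XX_1)\big),\qquad g_n(y)=\psi_{\lambda_n}\big(t\sqrt{1-k/a_n^2}\;y\big).
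\]
The functions $g_n$ converge to $y\mapsto\psi_\lambda(t\sqrt{1-c}\,y)$ uniformly on $[-C_H,C_H]$. Proposition \ref{prop:several} gives
\[
m\E[\varphi_n;\Lambda>r/L]\to\muq\big(\psi_\lambda(t\sqrt{1-c}\,h)\ind{\Delta>1/L}\big).
\]
Thus, whenever $\WW$ is well defined, dominated convergence yields
\begin{equation}\label{eq:outer}
\lim_{L\to\infty}\lim_{n\to\infty}\big\{\Psi_n(t)-m\E[\varphi_n;L<\Lambda\le r/L]\big\}=\Psi(t).
\end{equation}

\emph{Step 2: {\rm(a)} implies {\rm(b)}.} Choose $L$ such that the upper limit in \eqref{eq:I} is at most one. For $R>L$, \eqref{eq:short} gives
\[
c\,\nus(\cD_q^{2\gamma}\ind{L<\cD_q\le R})=\lim_{n\to\infty}m\E[1\wedge\xi^2;L<\Lambda\le R]\le1 .
\]
Letting $R\to\infty$ shows that $\WW$ is well defined. Next, $m\E[\xi^2;\Lambda\le L]\le L^{2\gamma}$. Together with \eqref{eq:I} and \eqref{eq:long}, this shows that $V_n(a_n)$ is bounded. By \eqref{eq:I}, \eqref{eq:phi} and \eqref{eq:outer}, $\Psi_n(t)\to\Psi(t)$. Now \eqref{eq:cf} gives $\WW_n(H)\cd\WW(H)$. The class $\cF$ is a linear space and both processes are linear in $H$. The Cram\'er--Wold device gives (b).

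Clearly (b) implies (c). For the rest of the proof assume (c), and take $H=\cD_q^\gamma$. We will use the elementary inequality
\begin{equation}\label{eq:sine}
\int_0^1(1-\cos ty)\,\dd t=1-\frac{\sin y}y\ge\frac{1\wedge y^2}7 .
\end{equation}

\emph{Step 3: $V_n(a_n)$ is bounded.} Suppose that $V_n(a_n)\to\infty$ along a subsequence. The function $a\mapsto V_n(a)$ is continuous and tends to zero at infinity. Hence there is $a_n'>a_n$ with $V_n(a_n')=1$. Since $V_n(a_n)\le(a_n'/a_n)^2V_n(a_n')$, we have $a_n'/a_n\to\infty$. By (c), $(S_n(H)-b_n')/a_n'\to0$ in probability. Taking absolute values in Proposition \ref{prop:indep}, we get
\[
m\E[1-\cos(t\Lambda^\gamma/a_n')]\to0,\qquad t\in\R .
\]
For $t\in[0,1]$ the left side is at most $2V_n(a_n')=2$. Integrating over $t$ and using \eqref{eq:sine} gives $V_n(a_n')\to0$, a contradiction.

\emph{Step 4: {\rm(c)} implies {\rm(a)}.} The absolute value of a characteristic function does not depend on the centering. By Step 3, \eqref{eq:cf} and (c), we have $\mathrm{Re}\,\Psi_n(t)\to\mathrm{Re}\,\Psi(t)$. Take real parts in \eqref{eq:outer}. It follows that
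\[
R_L(t)=\lim_{n\to\infty}m\E[1-\cos(t\xi);L<\Lambda\le r/L]
\]
exists, and that $R_L(t)\to0$ as $L\to\infty$. For $t\in[0,1]$ all these quantities are at most $2\sup_nV_n(a_n)$. By \eqref{eq:sine} and bounded convergence,
\[
\limsup_{n\to\infty}m\E[1\wedge\xi^2;L<\Lambda\le r/L]\le7\int_0^1R_L(t)\,\dd t .
\]
The right side tends to zero as $L\to\infty$, which is \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sufficient}]
Apply \eqref{eq:middle} with exponent $2\gamma$, $\phi(i)=a_n^2\wedge i^{2\gamma}$ and $R=r/L$:
\[
m\E[1\wedge\xi^2;L<\Lambda\le r/L]\le\frac k{a_n^2}\,e_n^{(2\gamma)}(L)+\frac KL\,\lambda_nf_{a_n}(r).
\]
By \eqref{eq:vn}, the upper limit of the last term is at most $K/L$. Since $k\le a_n^2$, this settles (i). For (ii) take $K=1$. By \eqref{eq:pairs}, $\pr(\Lambda=j+1)\le r(w^2+\beta_j)$. Hence, for $L\ge1$,
\[
e_n^{(2\gamma)}(L)\le4^\gamma w^{-1}\sum_{j=1}^rj^{2\gamma}\beta_j=o(\kappa_n),
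\]
while $k/a_n^2=1/(1+\kappa_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
We have $V_n(s_n)\le1$, so Proposition \ref{prop:indep} applies with $a_n'=s_n$. By \eqref{eq:lower}, $s_n^2\ge\cst r^{2\gamma}\lambda_n$. Hence $|H(\XX_1)|/s_n\le\cst\lambda_n^{-1/2}$, and
\[
m\E\Big[e^{\ii tH(\XX_1)/s_n}-1-\ii t\frac{H(\XX_1)}{s_n}\Big]=-\frac{t^2}2\,\frac{m\E[H^2(\XX_1)]}{s_n^2}+O(\lambda_n^{-1/2}).
\]
This is the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
(i) Let $H_L=H\ind{\cD_q\le L}$. By \eqref{eq:short}, $\E[\nut(H_L)]\to\nus(H_L)$. For independent blocks, the odd part and the even part of $\nut(H_L)$ have variance $O(1/k)$. By \eqref{eq:tv}, $\nut(H_L)\to\nus(H_L)$ in probability. Also $\nus(H_L)\to\nus(H)$ as $L\to\infty$. The remainder $|\nut(H-H_L)|$ is at most $C_H\Sigma_{n,L}$, where $\Sigma_{n,L}=k^{-1}\sum_j\Lambda_j^\gamma\ind{\Lambda_j>L}$. By \eqref{eq:middle} with $\phi(i)=k\wedge i^\gamma$ and $R=r$,
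\[
\E[1\wedge\Sigma_{n,L}]\le\frac mk\,\E[k\wedge\Lambda^\gamma;\Lambda>L]\le e_n^{(\gamma)}(L)+K(\lambda_n\wedge\rho_n).
\]
This proves sufficiency.

Conversely, suppose that $\lambda_n\wedge\rho_n\ge\eta>0$ along a subsequence. There \eqref{eq:lower} holds. Let $N$ be the number of odd $j$ with $\Lambda_j>r/q$. Its law is within $o(1)$, in total variation, of a binomial law with mean at least $\pi_q\lambda_n/3$. By the Paley--Zygmund inequality, $\liminf\pr(N\ge\pi_q\lambda_n/6)>0$. On this event, for $H=\cD_q^\gamma$ and $r>qL$,
\[
\nut(H)\ge\nut(H_L)+k^{-1}(r/q)^\gamma N\ge\nut(H_L)+q^{-\gamma}\pi_q\eta/6 .
\]
For large $L$ this contradicts consistency.

(ii) By Lemma \ref{lem:sufficient}, Theorem \ref{thm:main}(b) holds along every subsequence on which $\lambda_n$ and $\kappa_n$ converge. Suppose that $\lambda_n\wedge\kappa_n\to0$. Then $c=1$ on each such subsequence. Moreover, $b_n=b_n^0$ for large $n$. This is the definition if $\lambda=0$, and it follows from $r^{2\gamma}/k=\kappa_n/\lambda_n\to0$ if $\lambda>0$. The first claim follows.

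Otherwise, choose a subsequence with $\lambda>0$ and $\kappa>0$, and let $H=\cD_q^\gamma$. We have $\widetilde\GG_n(H)=\sqrt{1+\kappa_n}\,\WW_n(H)$, and $\WW(H)$ is not degenerate. If suitable constants $b_n'$ existed, convergence of types would give $\kappa<\infty$, and $\sqrt{1+\kappa}\,\WW(H)$ would be distributed as a translate of $\GG(H)$. This is impossible, because its variance is $\nus(H^2)+\kappa\muq(\Delta^{2\gamma})$.

(iii) Put $\Gamma_n=k^{-1/2}m\E[\Lambda^\gamma;\Lambda^\gamma>\sqrt k]$. Then $|\E[S_n(H)]-b_n^0(H)|/\sqrt k\le C_H\Gamma_n$, and the left side equals $\Gamma_n$ for $H=\cD_q^\gamma$. Apply \eqref{eq:middle} with exponent $2\gamma$ and $\phi(i)=\sqrt k\,i^\gamma\ind{i^\gamma>\sqrt k}$. For fixed $L$ and large $n$,
\begin{equation}\label{eq:Gamma}
\Gamma_n\le e_n^{(2\gamma)}(L)+K\sqrt{\kappa_n\lambda_n}\,\ind{\kappa_n>\lambda_n}\le e_n^{(2\gamma)}(L)+K\big(\kappa_n\wedge\sqrt{\kappa_n\lambda_n}\big).
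\end{equation}
If $\kappa_n(1\wedge\lambda_n)\to0$, then $\Gamma_n\to0$ and $\lambda_n\wedge\kappa_n\to0$. Now (ii) gives $\widetilde\GG_n\fidi\GG$.

Conversely, assume this convergence and \eqref{eq:betaq}. By (ii), $\lambda_n\wedge\kappa_n\to0$. Both centerings then give the same limit, so $\Gamma_n\to0$. Suppose that $\kappa_n(1\wedge\lambda_n)\ge\eta>0$ along a subsequence. There $\lambda_n\to0$, $\kappa_n\lambda_n\ge\eta$ and $r^{2\gamma}/k=\kappa_n/\lambda_n\to\infty$. By \eqref{eq:lower}, for large $n$,
\[
\Gamma_n\ge k^{-1/2}m(r/q)^\gamma\pr(\Lambda>r/q)\sim q^{-\gamma}\pi_q\sqrt{\kappa_n\lambda_n},
\]
a contradiction.

(iv) Suppose that $\lambda_n\wedge\kappa_n\ge\eta>0$ along a subsequence. Since $K=0$, \eqref{eq:lower} gives $\limsup_ne_n^{(2\gamma)}(L)\ge q^{-2\gamma}\pi_q\eta$ for every $L$, which contradicts $\cC_q^{(2\gamma)}$. Hence $\lambda_n\wedge\rho_n\le\lambda_n\wedge\kappa_n\to0$. Also $\Gamma_n\to0$ by \eqref{eq:Gamma}. It remains to apply (i) and (ii).
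\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
For every $\eta>0$,
\begin{equation}\label{eq:lind}
m\E[1\wedge\xi^2;\xi>\eta]\to0 .
\end{equation}
Indeed, if $\lambda>0$, the bound in \eqref{eq:xi} tends to zero. If $\lambda=0$, then $\xi>\eta$ implies $\Lambda>L$ for large $n$, and we use \eqref{eq:I} and \eqref{eq:long}. Put $Z_{nj}(H)=a_n^{-1}H(\XX_j)\ind{\xi_j\le1}$. By \eqref{eq:lind}, with probability tending to one, $\WW_n=\sum_j(Z_{nj}-\E[Z_{nj}])$ on $\cG$.

In view of Theorem \ref{thm:main}, it suffices to prove asymptotic equicontinuity of the sums over odd and over even $j$. By \eqref{eq:tv}, we may take the summands to be independent. The brackets show that $(\cG,\|\cdot\|)$ is totally bounded. By \cite[Theorem 2.11.1]{VW}, the following three conditions, for all $\eta>0$ and $\delta_n\downarrow0$, are then sufficient:
\begin{gather*}
\sum_j\E\Big[\sup_{\cG}Z_{nj}^2;\sup_{\cG}|Z_{nj}|>\eta\Big]\to0,\qquad
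\sup_{\|H-H'\|<\delta_n}\E[d_n^2(H,H')]\to0,\\
\int_0^{\delta_n}\sqrt{\log N(\epsilon,\cG,d_n)}\,\dd\epsilon\to0\quad\text{in probability}.
\end{gather*}
Here $d_n^2(H,H')=\sum_jZ_{nj}^2(H-H')$, and $N$ is the covering number. The first condition follows from \eqref{eq:lind}.

For the second, put $\|H\|_n^2=m\E[Z_{n1}^2(H)]$. Split this expectation according to $\Lambda\le L$, $L<\Lambda\le r/L$ and $\Lambda>r/L$. Use \eqref{eq:short} for the first range and \eqref{eq:I} for the second. For the third, use \eqref{eq:long} if $c=1$, and Proposition \ref{prop:several}(ii) with $g(y)=y^2$ if $c<1$. This gives $\|H\|_n\to\|H\|$ for each $H\in\cF$. Comparing $H$ and $H'$ with the lower ends of their $\epsilon$-brackets, we obtain
\[
\|H-H'\|_n\le\|H-H'\|+4\epsilon+o(1)\qquad\text{uniformly in }H,H'\in\cG .
\]
The second condition follows.

Finally, let $\Sigma_n^2=\sum_j\xi_j^2\ind{\xi_j\le1}$. Its mean is at most $V_n(a_n)$, which is bounded. The uniform entropy bound for VC-subgraph classes \cite[Theorem 2.6.7]{VW} gives $N(\epsilon,\cG,d_n)\le\cst\{1\vee(\Sigma_n/\epsilon)\}^v$ for a constant $v$. This implies the third condition.
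\end{proof}

\subsection{Additional comments}\label{sec:comments}
\begin{example}\label{ex:models}
In the following two cases the condition $\cC_q^{(\gamma)}$ holds for every $\gamma$ and every block size allowed by \ref{eq:R}.

\emph{Finite range of dependence, any $q$.} If $\Lambda=i\ge2$, there are $q$ exceedances whose gaps are all at least $i-1$, with one gap equal to $i-1$. There are at most $(q-1)r^{q-1}$ such configurations. Once $i-1$ exceeds the range of dependence, each has probability $w^q$. Thus $e_n^{(\gamma)}(L)=0$ for $K=q-1$ and large $L$.

\emph{Stochastic recurrence equations, $q=2$.} Let $X$ be the stationary causal solution of $X_j=\mathsf a_jX_{j-1}+\mathsf b_j$, with i.i.d.\ nonnegative pairs $(\mathsf a_j,\mathsf b_j)$. Suppose that $\E[\mathsf a_0^\alpha]=1$, that $\mathsf a_0$ is not constant, and that $\pr(X_0>x)\sim\cst x^{-\alpha}$. Then $\varrho=\E[\mathsf a_0^{\alpha/2}]<1$. Write $X_i=\mathsf a_1\cdots\mathsf a_iX_0+X_i'$, where $X_i'\le X_i$ and $(\mathsf a_1,\dots,\mathsf a_i,X_i')$ is independent of $X_0$. By Markov's inequality,
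\begin{align*}
\pr(X_0>u,X_i>u)&\le w\,\pr(X_0>u/2)+2^{\alpha/2}\varrho^i\,\E[(X_0/u)^{\alpha/2};X_0>u]\\
&\le\cst(w^2+\varrho^iw).
\end{align*}
Now \eqref{eq:pairs} gives $\cC_2^{(\gamma)}$.
\end{example}

\begin{example}\label{ex:echo}
Condition \eqref{eq:I} can fail even under $\mathcal S^{(\gamma)}$ and exponential mixing. Let $q=2$. Take independent variables $\zeta_i,T_i$, $i\in\mathbb Z$, with $\pr(\zeta_i>x)=1/x$ for $x\ge1$ and $\pr(T_i=j)=\cst j^{-1-3\gamma/2}$ for $j\ge1$. Put $T_i'=T_i\wedge\lceil\log\zeta_i\rceil$ and
\[
X_t=\max\{\zeta_i:\ i=t\text{ or }i+T_i'=t\}.
\]
Thus every value is repeated once, after a random delay. We have $\pr(T_0'\ge j)\le e^{1-j}$. Resampling the pairs $(\zeta_i,T_i)$, $i\le0$, changes $(X_t)_{t\ge j}$ with probability $O(e^{-j})$. Hence $\beta_j=O(e^{-j})$.

Say that $i$ \emph{reaches} a finite set $A$ at level $x\ge1$ if $\zeta_i>x$ and $\{i,i+T_i'\}$ meets $A$. These events are independent over $i$. Their probabilities add up to at most $2|A|/x$, with equality if $|A|=1$. Two of them occur with probability at most $(2|A|/x)^2$. It follows that $\pr(X_0>x)\sim2/x$ and that $X$ is regularly varying. Its tail process has two equal nonzero entries, at $0$ and at $\pm T_0$ with a symmetric random sign. Moreover,
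\[
\pr(X_0>x,X_j>x)\le\pr(\zeta_0>x,T_0'=j)+4x^{-2},\qquad j\ge1 .
\]
Since $T_0'\le T_0$ and $\E[T_0^\gamma]<\infty$, condition $\mathcal S^{(\gamma)}$ holds whenever $r^{\gamma+1}w\to0$.

Choose $u=n^{1/4}$ and $r\sim(u\log\log n)^{1/(2\gamma+1)}$. Then $\kappa_n\sim2\log\log n$, $\lambda_n\to\infty$, $r^{\gamma+1}w\to0$ and $r^{2\gamma+1}/n\to0$. Our standing assumptions hold. The hypotheses of \cite[Theorem 4.1.3]{CK} hold as well, with $\delta$ so large that $r^{(2+\delta)\gamma+1}w^2\to\infty$.

For $1\le j\le\log u$ and $1\le i\le r-j$, consider the event that $\zeta_i>u$, $T_i=j$ and no other index reaches $[1,r]$ at level $u$. These events are disjoint and imply $\Lambda=j+1$. Hence, for large $n$,
\[
\pr(\Lambda=j+1)\ge\frac{r-j}u\Big(1-\frac{2r}u\Big)\pr(T_0=j)\ge\frac p3\,\pr(T_0=j).
\]
By \eqref{eq:xi}, $\xi\le1$ for large $n$. For every $L$, the expression in \eqref{eq:I} is therefore eventually at least
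\[
\frac1{3(1+\kappa_n)}\sum_{L\le j\le\log u}j^{2\gamma}\pr(T_0=j)\ge\cst\frac{(\log n)^{\gamma/2}}{\log\log n}\to\infty .
\]
By Theorem \ref{thm:main}, the central limit theorem of \cite[Theorem 4.1.3]{CK} does not hold here. Its hypotheses should thus include the mixing rate with exponent $2\gamma$, as in Remark \ref{rem:compare}. By Theorem \ref{thm:normal}, the statistic $S_n(\cL^\gamma)$ is still asymptotically normal, but with the larger scaling $s_n$.
\end{example}

\end{document}
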